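# The Magnitude and Direction of Collider Bias in Logistic Regression for Categorical Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst studying the effect of $X$ on $Y$ adjusts for a variable $Z$ that turns out to be a collider, or the child of one. Nguyen, Dafoe and Ogburn found the resulting bias for linear regression in eight structures, where all variables are binary and $X$ and $Y$ are marginally independent. They left open logistic regression, categorical variables, an effect of $X$ on $Y$, and simultaneous confounding. We prove one sharp bound that allows all four. Let $u$, $v$ and $w$ be the largest Yule coefficients of colligation in the marginal tables of $(X,Z)$, $(Y,Z)$ and $(X,Y)$. If $u+v+w<1$, then logistic regression adjustment for the factor $Z$ changes no $X$–$Y$ odds ratio by a multiple greater than
$$\frac{1-\{(u-v)/(1+w)\}^2}{1-\{(u+v)/(1-w)\}^2},$$
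whatever the numbers of levels, the causal structure and the interactions. The bound is attained, and no finite bound exists when $u+v+w\ge1$. We also find the sign of the bias for binary $Z$, the exact limits of the adjusted odds ratio for binary $X$ and $Y$, and bounds for misspecified covariate models.

*Key words*: Collider bias; Logistic regression; M-bias; Odds ratio; Sharp bound.

## 1 Introduction

Adjusting for a common effect of two variables, or of their causes, can distort the association between them. This distortion is *collider bias*. Whether it is large enough to justify leaving pretreatment covariates out of an analysis has long been disputed (see Ding and Miratrix, 2015). To weigh the risk, one needs the size of the bias for the method in use, which for a binary outcome is usually logistic regression.

The closest work is Nguyen, Dafoe and Ogburn (2019). Their general theorem (Theorem 5) gives the value and sign of the bias from linear regression adjustment in eight binary structures with marginally independent exposure and outcome. Ding and Miratrix (2015) treat linear structural equations. Jiang and Ding (2017), Flanders and Ye (2019) and Gkatzionis et al. (2023) study restriction to one level of a collider. Stanghellini and Doretti (2019) relate marginal and conditional parameters in correctly specified logistic models.

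On the odds ratio scale, the classical bound is due to Yanagawa (1984). In the absence of three-way interaction, the conditional and marginal odds ratios differ by at most the factor
$$\left(\frac{\sqrt{RS}+1}{\sqrt R+\sqrt S}\right)^2,\tag{1}$$
where $R$ bounds the $X$–$Z$ odds ratios *given* $Y$, and $S$ bounds the $Y$–$Z$ odds ratios *given* $X$. Greenland (2003) used bounds of this form for colliders, also assuming no interaction. Lee (2011) and Ding and VanderWeele (2016) obtain (1) for risk ratios, again with an outcome parameter that is conditional on exposure. Odds ratio conditions for reversing or explaining away an association are given by Knaeble and Chan (2018) and Leppälä (2026).

Our main result, Theorem 2, uses only the three *marginal* associations and places no restriction on the graph or on interactions. It cannot be obtained by putting marginal odds ratios into (1). For example, suppose $X$ and $Y$ are independent and their odds ratios with $Z$ are at most 9. Then (1) equals 2.78, while the bias is in fact unbounded. The tools we use are classical: the margin-matching property of log-linear fits (Birch, 1963) and the contraction inequality of Birkhoff (1957). The new step is to apply that inequality to all three margins and solve the resulting system. We have not found the bounds of Theorems 2, 3 and 5 in the literature.

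Section 2 sets up notation. Section 3 treats logistic regression with $Z$ entered as a factor, and Section 4 treats smaller models for $Z$. Section 5 discusses the scope of the results. The Appendix contains the proofs.

## 2 Notation, structures and measures of bias

All variables have finitely many levels, and all joint probabilities are positive. The exposure is $X$, the outcome is $Y$, and the adjustment variable $Z$ may be a vector. Binary variables are coded 0 and 1 unless stated otherwise.

The eight structures of Nguyen et al. (2019) come from the graph
$$X\leftarrow A\rightarrow C\leftarrow B\rightarrow Y,\qquad C\rightarrow D$$
through three choices: whether to merge $A$ with $X$, whether to merge $B$ with $Y$, and whether $Z=C$ (with $D$ absent) or $Z=D$. We call these the *basic structures*. The simplest is the V structure, $X\to C\leftarrow Y$. A result assumes a basic structure only when it says so.

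*Logistic regression adjustment* means maximizing the expected log-likelihood of the model
$$P(y\mid x,z)\propto f(x,y)\,h(y,z)$$
over positive functions $f$ and $h$. This is multinomial logistic regression on the factors $X$ and $Z$, and ordinary logistic regression when $Y$ is binary. The model need not be correct.

For levels $x,x'$ and $y,y'$, the *adjusted odds ratio* is the fitted cross ratio
$$\frac{f(x,y)f(x',y')}{f(x,y')f(x',y)}.$$
The *marginal odds ratio* is the same cross ratio of $P(x,y)$. Following Nguyen et al., we measure bias against the marginal association:
$$\text{bias}=\frac{\text{adjusted odds ratio}}{\text{marginal odds ratio}}.$$
We call the bias positive if it exceeds 1, and negative if it is below 1.

The coefficient of colligation (Yule, 1912) of an odds ratio $\theta$ is
$$\kappa(\theta)=\frac{\sqrt\theta-1}{\sqrt\theta+1}=\tanh\left(\tfrac14\log\theta\right).$$
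Odds ratios 1, 4 and 9 have coefficients $0$, $1/3$ and $1/2$. For a positive matrix $M$, let $\Theta(M)$ be its largest cross ratio, and put $\kappa(M)=\kappa(\Theta(M))$. Rescaling rows or columns changes neither quantity. We write $\kappa_{XZ}$ for the coefficient of the table $P(x,z)$, and $\kappa_{XZ\mid Y}$ for the largest coefficient of the tables $P(x,z\mid y)$. Other pairs are treated alike. In a basic structure, $\kappa_{XA}$, $\kappa_{YB}$ or $\kappa_{CD}$ is set to 1 when the corresponding arrow is absent.

## 3 Bias due to logistic regression adjustment for a collider or its child

### 3.1 The direction of bias when the adjustment variable is binary

The first theorem expresses the bias through an auxiliary regression, in which $Z$ is the response.

**Theorem 1 (Logistic regression sign theorem).** *Let $Z$ be binary, and let $\alpha_x+\gamma_y$ be the fitted log odds in the main-effects logistic regression of $Z$ on the factors $X$ and $Y$. For levels $x,x',y,y'$,*
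$$\text{bias}=1-\frac{(e^{\alpha_x}-e^{\alpha_{x'}})(e^{\gamma_y}-e^{\gamma_{y'}})}{(1+e^{\alpha_x+\gamma_y})(1+e^{\alpha_{x'}+\gamma_{y'}})}.$$

*(a) If $X$ and $Y$ are marginally independent, the bias has the sign of*
$$-\{P(Z=1\mid x)-P(Z=1\mid x')\}\{P(Z=1\mid y)-P(Z=1\mid y')\}.$$

*(b) If $X$ and $Y$ are binary, with any dependence, the bias for $x=y=1$, $x'=y'=0$ has the sign of*
$$-(\rho_{XZ}-\rho_{XY}\rho_{YZ})(\rho_{YZ}-\rho_{XY}\rho_{XZ}),$$
*where $\rho$ denotes correlation.*

Identities of this form are familiar for correct models (Stanghellini and Doretti, 2019). Here neither regression need be correct. In the binary basic structures, the sign in (a) is that of $-\operatorname{cov}(X,Z)\operatorname{cov}(Y,Z)$, which is the numerator in the general theorem of Nguyen et al. Their sign rule therefore carries over to logistic regression, and to each contrast of categorical $X$ and $Y$. Part (b) covers every binary structure, including those with an arrow from $X$ to $Y$.

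### 3.2 The magnitude of bias in an arbitrary structure

We now let all three variables have any number of levels.

**Theorem 2 (Logistic regression collider bias general theorem).** *Let $u,v,w\in[0,1)$, and consider all distributions with $\kappa_{XZ}\le u$, $\kappa_{YZ}\le v$ and $\kappa_{XY}\le w$.*

*(a) If $u+v+w<1$, the bias of every $X$–$Y$ odds ratio lies between $1/\Gamma(u,v,w)$ and*
$$\Gamma(u,v,w)=\frac{1-\left(\dfrac{u-v}{1+w}\right)^2}{1-\left(\dfrac{u+v}{1-w}\right)^2}.\tag{2}$$

*(b) The bound is attained, for any numbers of levels of at least two.*

*(c) If $u+v+w\ge1$, the bias is unbounded, even among binary distributions.*

Equality holds for
$$P(x,y,z)=\tfrac18(1+w\,xy+u\,xz-v\,yz),\qquad x,y,z\in\{-1,1\}.\tag{3}$$
This is a palindromic distribution in the sense of Marchetti and Wermuth (2016). The theorem says that unbalanced margins, additional levels and three-way interaction cannot produce more bias than (3) does.

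**Table 1.** Largest bias when all marginal $X$–$Z$ and $Y$–$Z$ odds ratios are at most $R$.

| $R$ | 2 | 3 | 4 | 6 | 9 |
|---|---|---|---|---|---|
| $X$ and $Y$ independent | 1.13 | 1.40 | 1.80 | 3.40 | $\infty$ |
| Marginal $X$–$Y$ odds ratios at most 2 | 1.21 | 1.72 | 2.84 | $\infty$ | $\infty$ |
| Formula (1) with $S=R$, for comparison | 1.125 | 1.33 | 1.56 | 2.04 | 2.78 |

No such bound holds for restriction to one level of a collider. Let $X$ and $Y$ be independent fair coins, and let $Z$ report whether $X=Y$, with a small constant error rate. All three marginal coefficients are zero, so adjustment causes no bias. Yet the stratum-specific odds ratios can be arbitrarily extreme.

### 3.3 Exact limits when exposure and outcome are binary

If the marginal odds ratio is known, adjustment can move it by different amounts in the two directions. The next theorem gives both limits.

**Theorem 3 (Adjusted odds ratio range theorem).** *Let $X$ and $Y$ be binary, with marginal odds ratio $\theta$, and put $\omega=\kappa(\theta)\in(-1,1)$. Suppose $\kappa_{XZ}\le u$ and $\kappa_{YZ}\le v$, where $u,v\in(0,1)$. Define*
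$$H(\omega)=\begin{cases}
\left(\dfrac{1+\omega}{1-\omega}\right)^2\left(\dfrac{1+uv}{1-uv}\right)^2,&\omega\le-uv,\\[3mm]
\dfrac{(1+\omega)^2-(u-v)^2}{(1-\omega)^2-(u+v)^2},&-uv<\omega<1-u-v,\\[3mm]
\infty,&\omega\ge1-u-v.
\end{cases}$$
*The adjusted odds ratio $\psi$ satisfies*
$$1/H(-\omega)\le\psi\le H(\omega).$$
*Neither limit can be improved, for any $\theta$, $u$ and $v$.*

In particular, adjustment can reverse a nonzero association exactly when $|\omega|<uv$. This threshold is the one suggested by (1), and conditions of this type are known (Knaeble and Chan, 2018; Leppälä, 2026). Theorem 3 determines how far the estimate can move on either side of it.

### 3.4 Bias in terms of the arrows of a basic structure

Coefficients of colligation are submultiplicative along a chain, so Theorem 2 can be restated in terms of individual arrows.

**Corollary 2.1 (Basic structures corollary).** *In a basic structure, with any numbers of levels, put*
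$$u=\kappa_{XA}\,\kappa_{AC}\,\kappa_{CD},\qquad v=\kappa_{YB}\,\kappa_{BC}\,\kappa_{CD}.$$
*If $u+v<1$, every bias and its reciprocal are at most*
$$\frac{1-(u-v)^2}{1-(u+v)^2}.$$
*In each of the eight structures, this bound is attained for all values of the coefficients with $\kappa_{AC}+\kappa_{BC}<1$.*

One may instead know the effect of each cause of the collider at fixed levels of the other cause. For binary variables, the next theorem shows that (1) then holds without its no-interaction assumption.

**Theorem 4 (Conditional effects theorem).**

*(a) For any binary $X$, $Y$ and $Z$,*
$$|\kappa(\text{bias})|\le\kappa_{XZ\mid Y}\,\kappa_{YZ\mid X}.$$

*(b) In a basic structure where $X$, $Y$, $C$ and $D$ are binary,*
$$|\kappa(\text{bias})|\le\kappa_{AC\mid B}\,\kappa_{BC\mid A}\cdot\kappa_{XA}\cdot\kappa_{YB}\cdot\kappa_{CD}^2.$$
*Equality can hold in the V structure.*

Part (b) has the same pattern as the linear regression formula of Nguyen et al.: each side arrow appears once, and the arrow to the child appears twice. Part (a) fails when $Z$ has three levels, as an example in the Appendix shows. Theorem 2 has no such limitation.

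## 4 Bias due to regression adjustment with a restricted covariate model

When $Z$ has many components, analysts seldom fit a parameter for each of its levels. Let $\mathcal F$ be any linear space of functions of $Z$ that contains the constants, such as the span of the main effects. For binary $X$ and $Y$, consider regression with linear predictor $\beta X+\varphi(Z)$, where $\varphi\in\mathcal F$.

**Theorem 5 (Restricted model theorem).** *Suppose $\kappa_{XZ}\le u$, $\kappa_{YZ}\le v$ and $\kappa_{XY}\le w$, with $u,v,w\in[0,1)$. The following hold for every $\mathcal F$.*

*(a) In linear regression, $\beta$ differs from the marginal risk difference by at most*
$$\frac{u(v+uw)}{1-u^2}.$$
*When $u+v+w<1$, this is attained with a binary $Z$.*

*(b) Suppose $X$ and $Y$ are marginally independent and $u+v<1$. Put*
$$R=\left(\frac{1+u}{1-u}\right)^2,\qquad \tau=\frac{v}{\sqrt{\{1-(u+v)^2\}\{1-(u-v)^2\}}}.$$
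*If $R\tau<1$, the logistic regression coefficient satisfies*
$$e^{|\beta|}\le\frac{1-\tau}{1-R\tau}.$$

As $u,v\to0$, part (b) gives $|\beta|\le4uv\{1+O(u+v)\}$. This is uniform in the number of covariates, in the model $\mathcal F$, and in the prevalences of exposure and outcome. The constant 4 cannot be lowered, because (3) with $w=0$ gives $\beta=\log\Gamma(u,v,0)\ge4uv$.

## 5 Discussion

Three marginal associations determine how far logistic regression adjustment can move an odds ratio. Suppose exposure and outcome are independent, and neither has an odds ratio above 2 with the adjustment variable. Then the adjusted odds ratio is below 1.14, however the two interact on that variable. The guarantee weakens quickly for stronger associations and ends at $u+v+w=1$. The results apply to any positive table, so they also hold for maximum likelihood estimates from a sample with no empty cells.

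The causal reading depends on the structure. If the marginal association is unconfounded, the bias is the error relative to the marginal causal odds ratio, and it includes noncollapsibility. If $Z$ is also a confounder, the theorems bound the net change from adjustment without separating its helpful and harmful parts.

One question remains open here. For logistic regression with a restricted covariate model, Theorem 5(b) assumes independent $X$ and $Y$, and we have shown it to be sharp only in its leading term. We do not know the exact worst case.

## References

Birch, M. W. (1963). Maximum likelihood in three-way contingency tables. *Journal of the Royal Statistical Society B* 25, 220–233.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society* 85, 219–227.

Ding, P. and Miratrix, L. W. (2015). To adjust or not to adjust? Sensitivity analysis of M-bias and butterfly-bias. *Journal of Causal Inference* 3, 41–57.

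Ding, P. and VanderWeele, T. J. (2016). Sensitivity analysis without assumptions. *Epidemiology* 27, 368–377.

Flanders, W. D. and Ye, D. (2019). Limits for the magnitude of M-bias and certain other types of structural selection bias. *Epidemiology* 30, 501–508.

Gkatzionis, A., Seaman, S. R., Hughes, R. A. and Tilling, K. (2023). Relationship between collider bias and interactions on the log-additive scale. arXiv:2308.00568.

Greenland, S. (2003). Quantifying biases in causal models: classical confounding vs collider-stratification bias. *Epidemiology* 14, 300–306.

Jiang, Z. and Ding, P. (2017). The directions of selection bias. *Statistics and Probability Letters* 125, 104–109.

Knaeble, B. and Chan, J. (2018). Odds are the sign is right. *Biometrical Journal* 60, 1164–1171. arXiv:2310.06808.

Lee, W.-C. (2011). Bounding the bias of unmeasured factors with confounding and effect-modifying potentials. *Statistics in Medicine* 30, 1007–1017.

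Leppälä, K. (2026). E-value formulae for the odds ratio. *REVSTAT* 24, 107–114.

Marchetti, G. M. and Wermuth, N. (2016). Palindromic Bernoulli distributions. *Electronic Journal of Statistics* 10, 2435–2460.

Nguyen, T. Q., Dafoe, A. and Ogburn, E. L. (2019). The magnitude and direction of collider bias for binary variables. *Epidemiologic Methods* 8. arXiv:1609.00606.

Seneta, E. (2006). *Non-negative Matrices and Markov Chains*, revised printing. Springer.

Stanghellini, E. and Doretti, M. (2019). On marginal and conditional parameters in logistic regression models. *Biometrika* 106, 732–739.

Yanagawa, T. (1984). Case-control studies: assessing the effect of a confounding factor. *Biometrika* 71, 191–194.

Yule, G. U. (1912). On the methods of measuring association between two attributes. *Journal of the Royal Statistical Society* 75, 579–652.

## Appendix

Six lemmas precede the proofs of the theorems. The first two are classical. Let $P^*$ be the joint distribution obtained by multiplying $P(x,z)$ by the fitted conditional distribution of $Y$ from Section 2.

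**Lemma 1** (Birch, 1963). *$P^*$ is the only distribution of the form $f(x,y)g(x,z)h(y,z)$, with positive factors, that has the same three two-way margins as $P$.*

*Proof.* The model imposes linear constraints on the log odds. Since $P$ is positive, the expected log-likelihood tends to $-\infty$ when a fitted probability tends to zero, so a maximizer exists. The score equations say that $P^*$ has the correct $(X,Y)$ and $(Y,Z)$ margins. The $(X,Z)$ margin and the product form hold by construction.

If $P_1$ and $P_2$ both have this form and these margins, then $\sum(P_1-P_2)(\log P_1-\log P_2)=0$. Every term is nonnegative, so $P_1=P_2$. ∎

**Lemma 2** (Birkhoff, 1957; see Seneta, 2006, Chapter 3). *For positive matrices of compatible sizes, $\kappa(MN)\le\kappa(M)\kappa(N)$.*

This holds because, by Birkhoff's theorem, $\kappa(M)$ is the Lipschitz constant of $M$ in Hilbert's projective metric.

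**Lemma 3.** *Write $P^*=fgh$ as in Lemma 1, and put $r=\kappa(f)$, $s=\kappa(g)$, $t=\kappa(h)$. Every bias satisfies $|\kappa(\text{bias})|\le st$. Moreover, if $\kappa_{XZ}\le u$, $\kappa_{YZ}\le v$ and $\kappa_{XY}\le w$, then*
$$u\ge\frac{s-rt}{1-rst},\qquad v\ge\frac{t-rs}{1-rst},\qquad w\ge\frac{r-st}{1-rst}.\tag{4}$$

*Proof.* By Lemma 1, $P(x,y)=f(x,y)N(x,y)$, where $N(x,y)=\sum_zg(x,z)h(y,z)$. Each bias is thus the reciprocal of a cross ratio of $N$. Lemma 2 gives $\kappa(N)\le st$, which proves the first claim.

Choose levels whose adjusted odds ratio is $\Theta(f)$. Their marginal odds ratio $\theta$ satisfies
$$\tfrac14\log\theta\ge\operatorname{artanh}r-\operatorname{artanh}(st).$$
Taking hyperbolic tangents gives $\kappa(\theta)\ge(r-st)/(1-rst)$, which implies the third inequality. The characterization in Lemma 1 is symmetric in the three variables, so the other two follow in the same way. ∎

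**Lemma 4.** *Suppose $r,s,t\in[0,1)$, $u,v\ge0$ and $w\in(-1,1)$ satisfy (4). Then $\psi=\{(1+r)/(1-r)\}^2$ satisfies*
$$\psi\{(1-w)^2-(u+v)^2\}\le(1+w)^2-(u-v)^2.$$

*Proof.* Put $k=(1-r^2)/(1-rst)>0$. From (4),
$$u+rv\ge sk,\qquad v+ru\ge tk,\qquad r-w\le stk,\qquad 0<1-rw\le k.$$
Therefore
$$(r-w)(1-rw)\le stk^2\le(u+rv)(v+ru).$$
The outer inequality involves neither $s$ nor $t$, and it expands to
$$r(1+w^2-u^2-v^2)\le(1+r^2)(w+uv).$$
Multiplying by $4/(1-r)^2$ gives
$$(\psi-1)(1+w^2-u^2-v^2)\le2(\psi+1)(w+uv),$$
which rearranges to the claim. ∎

**Lemma 5.** *Let $X$ and $Y$ be binary, with $\kappa_{XZ}\le u<1$ and $\kappa_{YZ}\le v<1$. If the adjusted odds ratio is $\psi\ge1$, the marginal odds ratio $\theta$ satisfies $\kappa(\theta/\psi)\le uv$.*

*Proof.* Write $P^*(x,y,z)\propto k_z\,p_z^x\,q_z^y\,\psi^{xy}$, where $k$ is a probability vector. Then
$$\frac\theta\psi=L(k):=\frac{\sum_z k_zp_zq_z}{(\sum_z k_zp_z)(\sum_z k_zq_z)}.\tag{5}$$
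Consider the polytope of probability vectors with the same value of $\sum_z k_zq_z$. On it, $L$ is a ratio of linear functions with positive denominator, so it is maximized at a vertex $k'$. A vertex has at most two nonzero entries.

If $L(k')\le1$, we are done. Otherwise $k'$ is supported on two levels $z,z'$, and $p$ and $q$ have positive covariance under $k'$. Label the levels so that $p_z>p_{z'}$ and $q_z>q_{z'}$.

Under $P^*$, and hence under $P$, the odds of $X=1$ given $Z=z$ are
$$p_z\,\frac{1+\psi q_z}{1+q_z}.$$
The fraction is nondecreasing in $q_z$, because $\psi\ge1$. The marginal $X$–$Z$ odds ratio for $z,z'$ is therefore at least $p_z/p_{z'}$, and so $\kappa(p_z/p_{z'})\le u$. Likewise $\kappa(q_z/q_{z'})\le v$.

Finally, $L(k')$ is the cross ratio of the product of the $2\times2$ matrices $(k'_jp_j^x)_{x,j}$ and $(q_j^y)_{j,y}$, with $j\in\{z,z'\}$. Lemma 2 gives $\kappa(L(k'))\le uv$. ∎

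**Lemma 6.** *If probabilities $p\ge p'$ have odds ratio $\theta$, then $p-p'\le\kappa(\theta)$. If $X$ is binary, $\kappa_{XZ}\le u<1$ and $e=P(X=1\mid Z)$, then*
$$\operatorname{sd}(e)\le\frac u2,\qquad \operatorname{sd}(e)\le\frac{2u}{1-u^2}\,E\{e(1-e)\}.$$

*Proof.* By the Cauchy–Schwarz inequality,
$$p-p'=\kappa(\theta)\left\{\sqrt{p(1-p')}+\sqrt{p'(1-p)}\right\}^2\le\kappa(\theta).$$
Let $e_0$ and $e_1$ be the smallest and largest values of $e$. Then $\operatorname{sd}(e)\le(e_1-e_0)/2\le u/2$.

For the last claim we may assume $e_0<e_1$. Replace $e$ by a variable on $\{e_0,e_1\}$ with the same mean. This cannot decrease its variance or increase $E\{e(1-e)\}$. If the new variable gives weight $k$ to $e_1$, then
$$\operatorname{sd}(e)=\sqrt{k(1-k)}\,(e_1-e_0),\qquad E\{e(1-e)\}\ge2\sqrt{k(1-k)\,e_0(1-e_0)\,e_1(1-e_1)}.$$
With $\theta$ now the odds ratio of $e_1$ to $e_0$, the ratio of these two quantities is at most $(\sqrt\theta-1/\sqrt\theta)/2\le2u/(1-u^2)$. ∎

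**Proof of Theorem 1.** Apply Lemma 1 with $Y$ and $Z$ exchanged. By uniqueness, the auxiliary regression gives the same $P^*$, so
$$P^*(x,y,0)=\frac{P(x,y)}{1+e^{\alpha_x+\gamma_y}}.$$
The adjusted odds ratio is the cross ratio of this table. Hence
$$\text{bias}=\frac{(1+e^{\alpha_x+\gamma_{y'}})(1+e^{\alpha_{x'}+\gamma_y})}{(1+e^{\alpha_x+\gamma_y})(1+e^{\alpha_{x'}+\gamma_{y'}})}.$$
Subtracting the denominator from the numerator gives the stated formula.

(a) Independence and Lemma 1 give
$$P(Z=1\mid x)=\sum_y \frac{P(y)}{1+e^{-\alpha_x-\gamma_y}}.$$
The right side is a strictly increasing function of $\alpha_x$, and is the same function for every $x$. So $\alpha_x-\alpha_{x'}$ has the sign of the first factor in (a). The same argument applies to $\gamma_y-\gamma_{y'}$.

(b) Since $Y$ is binary,
$$E\operatorname{cov}(X,Z\mid Y)=\operatorname{sd}(X)\operatorname{sd}(Z)\,(\rho_{XZ}-\rho_{XY}\rho_{YZ}).$$
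This depends only on two-way margins, so it can be computed under $P^*$. There both conditional covariances have the sign of $\alpha_1-\alpha_0$. Exchanging $X$ and $Y$ gives the sign of $\gamma_1-\gamma_0$. ∎

**Proof of Theorem 2.** (a) Define the positive numbers
$$m=1-u-v-w,\quad m_u=1-u+v+w,\quad m_v=1+u-v+w,\quad m_w=1+u+v-w.$$
Lemmas 3 and 4 give $\Theta(f)\le m_um_v/(m\,m_w)$. System (4) is unchanged by permuting the pairs $(r,w)$, $(s,u)$ and $(t,v)$. Thus also
$$\Theta(g)\le R_*:=\frac{m_vm_w}{m\,m_u},\qquad \Theta(h)\le S_*:=\frac{m_um_w}{m\,m_v}.\tag{6}$$
By Lemma 3, every bias and its reciprocal are at most
$$\left\{\frac{1+\kappa(R_*)\kappa(S_*)}{1-\kappa(R_*)\kappa(S_*)}\right\}^2=\frac{(\sqrt{R_*S_*}+1)^2}{(\sqrt{R_*}+\sqrt{S_*})^2}.$$
Now
$$\sqrt{R_*S_*}+1=\frac{m_w+m}{m}=\frac{2(1-w)}m,$$
and
$$(\sqrt{R_*}+\sqrt{S_*})^2=\frac{m_w(m_u+m_v)^2}{m\,m_um_v}=\frac{4m_w(1+w)^2}{m\,m_um_v}.$$
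The bound therefore equals
$$\frac{m_um_v}{m\,m_w}\left(\frac{1-w}{1+w}\right)^2=\Gamma(u,v,w).$$

(b) The cells of (3) are $m/8$, $m_u/8$, $m_v/8$ and $m_w/8$, each occurring twice. Its marginal coefficients are $u$, $v$ and $w$. In both strata of $Z$ the $X$–$Y$ odds ratio is $m_um_v/(m\,m_w)$, so the logistic model is correct. The marginal odds ratio is $\{(1+w)/(1-w)\}^2$, and the bias is $\Gamma(u,v,w)$.

To obtain more levels, split a level in fixed proportions, independently of the other variables. This preserves the product form, the three coefficients and the bias.

(c) Apply (b) to $(cu,cv,cw)$, and let $c$ increase to $1/(u+v+w)\le1$. The denominator in (2) tends to zero, while the numerator is at least $1-(u-v)^2>0$. ∎

**Proof of Theorem 3.** Reverse-coding $Y$ sends $(\psi,\omega)$ to $(1/\psi,-\omega)$, so it is enough to treat the upper limit. Note that $-uv<1-u-v$.

*Validity.* Assume $\omega<1-u-v$, and let $F$ denote the middle expression in the definition of $H$. Its denominator is positive, and its numerator minus its denominator is $4(\omega+uv)$.

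If $\psi>1$, then $\psi=\Theta(f)$. The proof of Lemma 3 then gives (4) with the signed number $\omega$ in place of $w$, and Lemma 4 gives $\psi\le F$. So in all cases $\psi\le\max(1,F)$.

For $\omega>-uv$ we have $F>1$, and the claim follows. For $\omega\le-uv$ we have $F\le1$, and hence $\psi\le1$. Lemma 5, applied after reverse-coding $Y$, then gives $\kappa(\psi/\theta)\le uv$. This is the first branch of $H$.

*Sharpness of the first branch.* Choose $R,S>1$ with $\kappa(R)<u$ and $\kappa(S)<v$. Let $Z$ be binary, and take $P\propto k_zp_z^xq_z^y\psi^{xy}$ with
$$k\propto(\sqrt R,\sqrt S),\qquad p=(\varepsilon,\varepsilon R),\qquad q=(\varepsilon S,\varepsilon).$$
By (5), the bias equals (1) for every $\varepsilon$ and $\psi$. Choose $\psi$ so that the marginal odds ratio is $\theta$. As $\varepsilon\to0$, we have $\kappa_{XZ}\to\kappa(R)$ and $\kappa_{YZ}\to\kappa(S)$, so the constraints hold for small $\varepsilon$. Now let $\kappa(R)\to u$ and $\kappa(S)\to v$.

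*Sharpness of the other branches.* For $\omega>-uv$,
$$1+\omega-|u-v|>1-uv-|u-v|>0.$$
In the middle branch, (3) with $w=\omega$ is therefore positive, and it has $\psi=H(\omega)$. In the last branch, use (3) with parameters $(cu,cv,\omega)$, and let $c$ increase to $(1-\omega)/(u+v)\le1$. These distributions are positive, and $\psi\to\infty$. ∎

**Proof of Corollary 2.1.** In a basic structure $X$ and $Y$ are independent. The sequences $X,A,C,D$ and $Y,B,C,D$, with absent nodes omitted, are Markov chains. Lemma 2 gives $\kappa_{XZ}\le u$ and $\kappa_{YZ}\le v$, so Theorem 2 applies with $w=0$.

For equality, code all variables by $\pm1$. Let $A$ and $B$ be independent and uniform, and set
$$P(c\mid a,b)=\tfrac12\{1+c(\kappa_{AC}\,a-\kappa_{BC}\,b)\}.$$
Along each remaining arrow, with coefficient $\kappa$, let the child equal its parent with probability $(1+\kappa)/2$. The joint distribution is unchanged when all signs are reversed, so odd moments vanish. Also $E(XY)=0$, $E(XZ)=u$ and $E(YZ)=-v$. Hence $(X,Y,Z)$ has distribution (3) with $w=0$. ∎

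**Proof of Theorem 4.** (a) Two $2\times2\times2$ tables with the same two-way margins differ by $d(-1)^{x+y+z}$ for some number $d$. Adding this term moves the $X$–$Z$ odds ratios in the two strata of $Y$ in opposite directions. Under $P^*$ these two odds ratios are equal, so their common value lies between their values under $P$. Thus $s\le\kappa_{XZ\mid Y}$. Similarly $t\le\kappa_{YZ\mid X}$, and Lemma 3 gives the claim.

(b) Let $\kappa(\theta)=\kappa_{AC\mid B}$, and define the concave function $G(p)=\theta p/(1-p+\theta p)$. For all $a,a',b$,
$$P(C=1\mid a,b)\le G\{P(C=1\mid a',b)\}.$$
Average over $P(b\mid y)$. Since $A$ is independent of $(B,Y)$, Jensen's inequality gives the same relation with $y$ in place of $b$. Hence $\kappa_{AC\mid Y}\le\kappa_{AC\mid B}$.

Given $Y=y$, the sequence $X,A,C,D$ is still a Markov chain, with the same $P(x,a)$ and $P(d\mid c)$. Lemma 2 gives
$$\kappa_{XZ\mid Y}\le\kappa_{XA}\,\kappa_{AC\mid B}\,\kappa_{CD}.$$
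Combining this and its mirror image with (a) proves the inequality.

For equality, fix $s,t\in[0,1)$ and take
$$P\propto(1+st\,xy)(1+s\,xz)(1-t\,yz),\qquad x,y,z\in\{-1,1\}.$$
Summing over $z$ shows that $X$ and $Y$ are independent. The two conditional coefficients are $s$ and $t$, and $\kappa(\text{bias})=st$. ∎

**Failure of Theorem 4(a) with three levels.** Let $X$ and $Y$ be independent fair coins. Put $c_{xy}=1/2$ if $x=y$, and $c_{xy}=1/5$ otherwise. Given $(x,y)$, let $Z$ take the values $x$, $1-x$ and $2$ with probabilities $1-c_{xy}$, $\varepsilon c_{xy}$ and $(1-\varepsilon)c_{xy}$. Then $\kappa_{YZ\mid X}=\kappa(4)$, so the inequality in Theorem 4(a) would limit the bias to 4.

By Lemma 1, $P^*-P=d_z(-1)^{x+y}$ with $d_0+d_1+d_2=0$. Each of the strata 0 and 1 has a row whose two cells are $O(\varepsilon)$. Positivity of $P^*$ therefore forces $d_0,d_1=O(\varepsilon)$, and so $d_2=O(\varepsilon)$. Reading the adjusted odds ratio from stratum 2 shows that the bias tends to $25/4$ as $\varepsilon\to0$.

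**Proof of Theorem 5.** (a) Let $\hat X$ and $\hat Y$ be the least squares projections of $X$ and $Y$ on $\mathcal F$. Let $\Delta=\operatorname{cov}(X,Y)/\operatorname{var}(X)$ be the marginal risk difference. The partial regression formula gives
$$\beta-\Delta=\frac{\Delta\operatorname{var}(\hat X)-\operatorname{cov}(\hat X,\hat Y)}{\operatorname{var}(X)-\operatorname{var}(\hat X)}.$$
With $e=P(X=1\mid Z)$, we have $\operatorname{var}(\hat X)\le\operatorname{var}(e)$. The denominator is therefore at least $E\{e(1-e)\}$. Lemma 6 gives $|\Delta|\le w$, $\operatorname{sd}(\hat X)\le u/2$ and $\operatorname{sd}(\hat Y)\le v/2$. Using its last inequality as well,
$$|\beta-\Delta|\le\frac{\operatorname{sd}(e)}{E\{e(1-e)\}}\cdot\frac{wu+v}2\le\frac{u(v+uw)}{1-u^2}.$$
Under (3), with $\mathcal F$ containing all functions of $Z$, we have $\Delta=w$ and $\beta=(w+uv)/(1-u^2)$. This gives equality.

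(b) Let $\mu=P(Y=1)$. Let $\pi(x,z)$ be the fitted probability in the restricted model, and let $\pi^*(x,z)=P^*(Y=1\mid x,z)$.

*Step 1: comparing the two fits.* The score equations of the restricted model involve $Y$ only through two-way margins. By Lemma 1 they remain true with $\pi^*$ in place of $Y$. Together with the independence of $X$ and $Y$, this gives
$$E(\pi\mid X)=E(\pi^*\mid X)=\mu,\qquad E\{(\operatorname{logit}\pi-\operatorname{logit}\mu)(\pi^*-\pi)\}=0.$$
The function
$$K(p)=p\log\frac p\mu+(1-p)\log\frac{1-p}{1-\mu}$$
is convex, with derivative $\operatorname{logit}p-\operatorname{logit}\mu$. Hence $EK(\pi)\le EK(\pi^*)$. The same inequality must then hold conditionally on at least one level of $X$. Recode $X$ so that this level is 0, and then recode $Y$ so that $\beta\ge0$. Neither recoding changes $|\beta|$, the hypotheses or this inequality.

*Step 2: a Pinsker-type bound.* For a function $p(z)\in(0,1)$ with mean $\mu$ given $X=0$, define the probability distributions
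$$q_1(z)=P(z\mid X=0)\frac{p(z)}\mu,\qquad q_0(z)=P(z\mid X=0)\frac{1-p(z)}{1-\mu},$$
and put $q_\lambda=\lambda q_1+(1-\lambda)q_0$. With $\operatorname{Ent}$ denoting Shannon entropy, let
$$I(\lambda)=\operatorname{Ent}(q_\lambda)-\lambda\operatorname{Ent}(q_1)-(1-\lambda)\operatorname{Ent}(q_0).$$
Direct calculation gives
$$I(0)=I(1)=0,\qquad I(\mu)=E\{K(p)\mid X=0\},\qquad -I''(\lambda)=\sum_z\frac{(q_1-q_0)^2}{q_\lambda}.$$

First take $p=\pi(0,\cdot)$, and put $T=\frac12\sum_z|q_1-q_0|$. The Cauchy–Schwarz inequality gives $-I''\ge4T^2$. Hence
$$E\{K(\pi)\mid X=0\}\ge2\mu(1-\mu)T^2.$$

Next take $p=\pi^*(0,\cdot)$. The function $-I''$ is convex, so its maximum is at $\lambda=0$ or $\lambda=1$. There it is the variance of a likelihood ratio with mean 1. By (6) with $w=0$, that ratio lies in an interval $[c,S_*c]$. Its variance is thus at most
$$(S_*c-1)(1-c)\le\frac{(S_*-1)^2}{4S_*}=4\tau^2,\qquad\text{where } S_*=\frac{(1+v)^2-u^2}{(1-v)^2-u^2}.$$
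Hence $E\{K(\pi^*)\mid X=0\}\le2\mu(1-\mu)\tau^2$. Step 1 now gives $T\le\tau$.

*Step 3: bounding the coefficient.* Write $\pi_x=\pi(x,\cdot)$, and let $q_0,q_1$ again be built from $\pi_0$. Put $\delta=1-e^{-\beta}$. Then
$$\pi_1-\pi_0=\delta\pi_1(1-\pi_0)\ge\delta\pi_0(1-\pi_0)\ge\delta\mu(1-\mu)\min\left(\frac{\pi_0}\mu,\frac{1-\pi_0}{1-\mu}\right).$$
Also $P(z\mid X=0)(\pi_0-\mu)=\mu(1-\mu)(q_1-q_0)$.

Since $\kappa_{XZ}\le u$, the ratio $P(z\mid X=1)/P(z\mid X=0)$ is proportional to a function $\ell(z)\in[1,R]$. The equation $E(\pi\mid X=1)=\mu$ therefore implies
$$0\ge\sum_z\ell\,\{q_1-q_0+\delta\min(q_0,q_1)\}\ge-(R-1)T+\delta(1-T).$$
Since $T\le\tau<1$, it follows that $\delta\le(R-1)\tau/(1-\tau)$. Equivalently, $e^{-\beta}\ge(1-R\tau)/(1-\tau)$, which is the claim. ∎
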